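# A Short Proof of the $D_k$ Constraints for Asymmetric Multi-Depot Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uit het Broek, Schrotenboer, Jargalsaikhan, Roodbergen and Coelho showed that three classes of $D_k$ inequalities are valid and model describing for directed multi-depot routing problems in which each customer is visited exactly once. The classes exclude subtours, routes between different depots and, when tour sizes are bounded, tours of a forbidden size. We prove all three results with one short argument. The left-hand side is a sum of terms that the degree constraints bound by one, and if all these bounds are attained, each set in a nested family has only one possible entrance. No case analysis, induction or rounding multipliers are needed. We also note that, for binary solutions, the depot fixing class eliminates subtours by itself.

**Keywords.** Valid inequalities, asymmetric, multi-depot, vehicle routing, lifted cycle inequalities.

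## 1 Introduction

We consider vehicle routing on a *directed* graph with *several depots*. Every customer is served exactly once, and every vehicle returns to the depot it left. A model in arc variables has to exclude the following structures:

(i) subtours, which contain no depot;

(ii) routes that leave one depot and arrive at another;

(iii) tours with too few or too many customers, if such limits are imposed.

The central result of Uit het Broek et al. [7] is that each of these is excluded by a class of valid $D_k$ inequalities. Their Theorem 2 gives the depot fixing constraints for (ii), and their Theorems 1 and 4 treat (i) and (iii). They prove Theorem 1 by examining three scenarios for the traversed arcs. For each of the other two theorems, they treat one scenario anew and return to the first proof for the rest, with the depots acting as an extra node. Our numbering and comparisons refer to the working paper [7]; we have not examined the proofs in its journal version [8].

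The $D_k$ inequalities originate in the Asymmetric Traveling Salesman Problem (ATSP), where they arise by lifting cycle inequalities [4]. To our recollection, Caprara et al. [2] also derive the ATSP versions by rounding a weighted sum of degree and subtour elimination constraints. The argument closest to ours concerns a different family, the infeasible path inequalities of Ascheuer et al. [1] as lifted by Mak [6] and Kallehauge et al. [5]. In the recent presentation by van Rossum et al. [9, Proposition 1], the terms are grouped by degree constraints, and an induction along the path shows that a violating solution traverses it. The grouping idea is therefore not ours. Degree bounds also underlie the pruning rule in [7, Section 4.1], which builds on Fischetti and Toth [3].

Our first contribution is a single lemma that gives all three theorems by substitution. We split each coefficient 2 between an in-degree and an out-degree constraint, which removes the scenarios of [7]. We then read off each arc of the forbidden path from its own cut, which removes the induction of [5, 9]. The proof uses none of the results cited above.

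Second, we observe that the depot fixing constraints exclude (i) as well as (ii). The integer formulations in [7] thus remain correct with one class of constraints fewer.

Section 2 fixes the model and the notation. Section 3 contains the lemma and the three theorems, and Section 4 concludes.

## 2 Problem formulation

Let $D$ be the set of depots, $V$ the set of customers, and $V' = D\cup V$. The arc set $A$ contains all ordered pairs of distinct nodes that are not both depots. A vector $x\in\{0,1\}^A$ *traverses* the arc $(i,j)$ if $x_{ij}=1$. For node sets $S$ and $T$, we write $x(S,T)$ for the sum of $x_{ij}$ over all $(i,j)\in A$ with $i\in S$ and $j\in T$. Braces around single nodes are omitted, and empty sums are zero.

A *candidate solution* is a vector $x\in\{0,1\}^A$ that satisfies the degree constraints

$$x(V',i)=x(i,V')=1\qquad\forall\, i\in V. \tag{1}$$

Each customer then has one predecessor and one successor. It lies either on a *subtour*, which is a directed cycle of customers, or on a *route*, which leaves a depot, visits customers only, and arrives at a depot. A route is a *tour* if these two depots coincide. Its *size* is its number of customers.

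In every variant of the Asymmetric Multi-Depot Vehicle Routing Problem (A-MDVRP) of [7], a feasible solution is a candidate solution without subtours whose routes are all tours. Vehicle capacities, fleet sizes and depot opening decisions only restrict this set further, so they do not affect our validity proofs. Two variants are used by name:

- the A-MDTSP allows at most one tour per depot;
- the A-MDmTSP allows at most $m$ tours per depot, each with size in $[\ell^{\min},\ell^{\max}]$.

An inequality is *valid* for a problem if it holds for all feasible solutions, and hence on their convex hull. A class of inequalities *eliminates* a structure if every candidate solution containing that structure violates a member of the class. A valid class that eliminates a forbidden structure correctly formulates the corresponding constraint.

Each $D_k^+$ inequality below has a $D_k^-$ counterpart, obtained by replacing every $x_{ij}$ with $x_{ji}$. Reversing all arcs preserves (1), subtours, routes, tours and sizes. It therefore suffices to give the proofs for $D_k^+$.

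## 3 Model constraints

We first prove the common lemma (Section 3.1). We then apply it to subtours, depot fixing and tour sizes (Sections 3.2–3.4).

### 3.1 A common inequality

For distinct customers $i_1,\dots,i_k$ with $k\ge1$, let

$$\Phi_k(x):=\sum_{h=2}^{k}x_{i_hi_{h-1}}+2\sum_{h=2}^{k}x_{i_1i_h}+\sum_{h=3}^{k}x(\{i_2,\dots,i_{h-1}\},i_h).$$

**Lemma 1.** *Let $U,W\subseteq V'\setminus\{i_1,\dots,i_k\}$, not necessarily disjoint, and let $x$ be a candidate solution. If $x$ traverses a chain*

$$u\to i_k\to i_{k-1}\to\dots\to i_1\to w\qquad\text{with } u\in U,\ w\in W, \tag{2}$$

*then it violates*

$$x(U,i_k)+x(i_1,W)+\Phi_k(x)\le k. \tag{3}$$

*If $x$ has no subtour and violates (3), then it traverses such a chain.*

*Proof.* The $k+1$ arcs of (2) all appear in (3), which gives the first claim.

For the second, put $S_h:=\{i_1,\dots,i_h\}$ for $h\le k$, and $S_{k+1}:=S_k\cup U$. Set aside $x(i_1,W)$ and one copy of each doubled variable, and sort the other arcs by their heads. The left-hand side of (3) becomes

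$$\sum_{h=1}^{k}x(S_{h+1},i_h)\;+\;x(i_1,S_k\cup W). \tag{4}$$

By (1), each of these $k+1$ terms is 0 or 1, so a violation makes them all 1. That is, the predecessor of each $i_h$ lies in $S_{h+1}$, and the successor of $i_1$ lies in $S_k\cup W$.

Take any $h\le k$. The route through $i_1$ starts at a depot, so it enters $S_h$. It cannot do so at $i_1,\dots,i_{h-1}$, whose predecessors lie in $S_h$. It therefore enters at $i_h$, coming from $S_{h+1}\setminus S_h$. Thus $x$ traverses $u\to i_k\to\dots\to i_1$ for some $u\in U$. A successor of $i_1$ in $S_k$ would close a subtour, so the successor lies in $W$. □

For illustration, when $k=3$ and $i_h$ is written as $h$, the sum (4) reads

$$\big[x_{21}\big]+\big[x_{12}+x_{32}\big]+\big[x_{13}+x_{23}+x(U,3)\big]+\big[x_{12}+x_{13}+x(1,W)\big].$$

### 3.2 $D_k^+$ and $D_k^-$ constraints

The first application is Theorem 1 of [7], which concerns inequalities (5) and (6) of that paper.

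**Theorem 1.** *For distinct customers $i_1,\dots,i_k$ with $k\ge2$, the inequality*

$$x_{i_1i_k}+\sum_{h=2}^{k}x_{i_hi_{h-1}}+2\sum_{h=2}^{k-1}x_{i_1i_h}+\sum_{h=3}^{k-1}x(\{i_2,\dots,i_{h-1}\},i_h)\le k-1 \tag{5}$$

*is valid for A-MDVRPs, and the class (5) eliminates subtours. The same holds for its $D_k^-$ counterpart.*

*Proof.* This is (3) for the sequence $i_1,\dots,i_{k-1}$ and $U=W=\{i_k\}$. The chain (2) is then the subtour $i_k\to\dots\to i_1\to i_k$. No feasible solution has a subtour, and every subtour can be labeled in this way. Lemma 1 gives both claims. □

### 3.3 Depot fixing constraints

The next result contains Theorem 2 of [7], which concerns inequalities (7) and (8) of that paper. The claim about subtours is an addition.

**Theorem 2.** *For distinct customers $i_1,\dots,i_k$ with $k\ge1$, and any $O\subseteq D$, the inequality*

$$x(D\setminus O,i_k)+x(i_1,O)+\Phi_k(x)\le k \tag{6}$$

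*is valid for A-MDVRPs. The class (6) eliminates routes between different depots, and it also eliminates subtours. The same holds for its $D_k^-$ counterpart.*

*Proof.* This is (3) with $U=D\setminus O$ and $W=O$. A chain (2) is then a route between different depots, which no feasible solution contains. Conversely, a route from $s$ to $t\ne s$ is such a chain for $O=\{t\}$. Lemma 1 gives validity and the elimination of these routes.

A subtour $i_k\to\dots\to i_1\to i_k$ has $k\ge2$ and gives $\Phi_k(x)\ge(k-1)+2$, so it violates (6) for every $O$. □

### 3.4 Tour size constraints

The last application is Theorem 4 of [7], which concerns inequalities (19) and (20) of that paper.

**Theorem 3.** *For distinct customers $i_1,\dots,i_k$ with $1\le k<\ell^{\min}$ or $k>\ell^{\max}$, the inequality*

$$x(D,i_k)+x(i_1,D)+\Phi_k(x)\le k \tag{7}$$

*is valid for the A-MDmTSP, and the class (7) eliminates routes whose size is outside $[\ell^{\min},\ell^{\max}]$. The same holds for its $D_k^-$ counterpart.*

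*Proof.* This is (3) with $U=W=D$. A chain (2) is then a route of size $k$, and every route of size $k$ can be labeled in this way. Lemma 1 gives both claims. □

Theorems 2 and 3 yield complete integer formulations.

**Corollary 3.1.** *The feasible solutions of the A-MDmTSP are exactly the vectors $x\in\{0,1\}^A$ that satisfy (1), the fleet constraints $x(d,V)\le m$ for all $d\in D$, and:*

*(i) the class (6) or its $D_k^-$ counterpart;*

*(ii) the class (7) or its $D_k^-$ counterpart.*

*For the A-MDTSP, the same holds with $m=1$ and without (ii).*

*Proof.* All listed constraints are valid. Conversely, (1) and (i) make $x$ a union of tours that visits each customer once. The fleet constraints bound the number of tours per depot, and (ii) bounds their sizes. □

Corollaries 2.1 and 4.1 of [7] additionally include the class (5) or its counterpart. Corollary 3.1 shows that this is unnecessary for binary solutions. It makes no claim about the strength of the linear relaxation.

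## 4 Conclusion

The three classes of $D_k$ constraints in [7] are instances of one inequality, and they differ only in the end sets $U$ and $W$ of a forbidden chain. A candidate solution without subtours violates this inequality precisely when it traverses the chain. Validity and the model-describing property both follow from this fact, whose proof needs only the degree constraints and the observation that a route from a depot must enter every customer set it meets.
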